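# Rounds versus Disclosure for Competing Prediction Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the prediction game of Ben-Porat and Tennenholtz, $N$ players choose predictors from classes of pseudo-dimension at most $d$. Better-response dynamics reaches an $\epsilon$-approximate pure Nash equilibrium of the empirical game in $O(\log N/\epsilon)$ steps, although no player knows the classes of her rivals. We ask how much faster the players could be if they exchanged arbitrary messages.

We show that $\lceil 4/\epsilon\rceil+2$ rounds of short messages always suffice, and that using far fewer is exponentially expensive. For any fixed $N\ge2$ and $r\le1/\epsilon$ rounds, the worst-case number of bits per player is $(\Theta(1)/(r\epsilon))^d$, up to factors polynomial in $d/\epsilon$. For general $N$ the base becomes $\min\{N,r\}/(r\epsilon)$, up to a factor $O(d\log(1/\epsilon))$, provided that $r\epsilon d\log(1/\epsilon)$ is below a small constant. Thus, for fixed $d$, interaction steadily lowers the exponent of the cost in a duopoly. In a crowded market, $\epsilon^{-0.99}$ rounds have essentially the same exponent as one round.

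## 1 Introduction

A firm that sells predictions rarely tells its rivals which models it can build. Yet its best choice of model depends on theirs, since a customer whom several firms satisfy is worth less to each. The market must therefore stabilize through interaction.

Ben-Porat and Tennenholtz [1, 2] model this situation as a game among learning algorithms that share a sample of users. They prove that any sequence of unilateral deviations, each gaining at least $\epsilon$, ends within $O(\log N/\epsilon)$ steps at an approximate pure Nash equilibrium (PNE). They also point out that this process needs no knowledge of the other players' hypothesis classes. At the opposite extreme, the players could publish their classes and settle in one round. This raises two questions:

- Can any procedure with short messages use far fewer than $1/\epsilon$ rounds?
- If not, how many bits must a player disclose to finish in $r$ rounds, and how does this depend on the number of competitors?

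The answer to the first question is no. The answer to the second is governed by

$$Q=\frac{\min\{N,r\}}{r\epsilon}.$$

We work with worst-case classes of pseudo-dimension $d$ and samples of size $O(d\epsilon^{-2}\log(1/\epsilon))$, and we ignore factors polynomial in $d/\epsilon$. For $r\le1/\epsilon$, $O(Q)^d$ bits per player suffice. For fixed $N$, $\Omega(Q)^d$ bits are necessary. For general $N$, $\Omega(Q/k)^d$ bits are necessary when $r\le c/(k\epsilon)$, where $k=\Theta(d\log(1/\epsilon))$ and $c>0$ is a constant.

**Related work.** Conitzer and Sandholm [3] and Hart and Mansour [4] introduced communication complexity as a bound on the speed of learning in games. Strong lower bounds are known for approximate equilibria of general games [5, 6].

Closest to our work are Babichenko, Dobzinski and Nisan [7] and Babichenko and Rubinstein [8], who prove lower bounds for pure and mixed equilibria of potential games. Like them, we hide a path along which the potential increases. Their bounds concern total communication with unrestricted rounds. Bounds of that kind cannot exceed the cost of better-response dynamics, which in our setting is polynomial in $d/\epsilon$. Ours are exponential in $d$ and depend on the number of rounds. Deng et al. [9] prove PLS-completeness of exact equilibria in a related equal-sharing game. The value of additional rounds has been studied for welfare maximization [10, 11].

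Our intermediate problem is a variant of pointer chasing [12], in the spirit of the hidden-pointer problem of Assadi, Chen and Khanna [13]. Its analysis uses a standard idea from that literature: a short message says little about a random entry of a long table. Our upper bounds use Haussler's packing theorem [14] and the maximum-gain rule, studied for example in [15].

**Our contribution.** First, we give protocols for the trade-off, and show that the maximum-gain rule removes the factor $\log N$ from the convergence bound of [1].

Second, we prove a matching lower bound for any fixed number of players. In particular, for every $N\ge2$, a protocol with at most $1/(864\epsilon)$ rounds needs $2^d/\mathrm{poly}(d/\epsilon)$ bits. This holds for randomized protocols with unlimited computation and a known user distribution.

Third, we show that the factor $\min\{N,r\}$ in $Q$ is necessary, within the range and precision stated above. The proof spreads a hidden path over many small players and prevents them from settling anywhere off it.

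## 2 Problem definition

**Game theory.** We use the empirical game of [1]. A sample consists of $m$ users $(x_j,y_j,t_j)$. Player $i$ chooses a real-valued function $h_i\in\mathcal H_i$, which *serves* the set $A(h_i)=\{j:|h_i(x_j)-y_j|\le t_j\}$. If $\lambda_j$ players serve user $j$ under the profile $\boldsymbol h$, set

$$\pi_i(\boldsymbol h)=\frac1m\sum_{j\in A(h_i)}\frac1{\lambda_j},\qquad \Phi(\boldsymbol h)=\frac1m\sum_{j=1}^m\sum_{a=1}^{\lambda_j}\frac1a .$$

Here $\pi_i$ is the payoff and $\Phi$ is Rosenthal's potential [16]: a unilateral deviation changes $\Phi$ by exactly the deviator's gain. A profile is an *$\epsilon$-PNE* if no player can gain more than $\epsilon$.

**Learning theory.** A family of sets *shatters* $Y$ if its intersections with $Y$ give all subsets of $Y$. Its VC dimension is the largest size of a shattered set. The pseudo-dimension of $\mathcal H$ is the VC dimension of the sets $\{(x,\theta):h(x)>\theta\}$, $h\in\mathcal H$.

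In our lower bounds the $x_j$ are distinct, $y_j=1$ and $t_j=1/2$. Every strategy is the indicator function of the users it serves. A class is then simply a family of subsets of $[m]$, and its pseudo-dimension is the VC dimension of that family.

### 2.1 Model

Throughout, $N\ge2$, $d,r\ge1$ and $0<\epsilon\le1/2$. The sample and these parameters are public. Only player $i$ knows $\mathcal H_i$, which has pseudo-dimension at most $d$.

In each of at most $r$ rounds, all players simultaneously broadcast a message from a prefix-free code. They may use shared randomness. Each player then outputs a strategy from her class. For all classes, the output must be an $\epsilon$-PNE with probability at least $2/3$. The *cost* is the largest number of bits that one player ever sends in total, and is at least $1$ by convention. Set

$$k=\lceil 2d\log_2(1/\epsilon)\rceil,\qquad m_0=3000k/\epsilon^2 .$$

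Let $\mathrm{CC}=\mathrm{CC}(N,d,\epsilon,r)$ be the optimal cost on the worst sample of at most $m_0$ users. Up to a constant, $m_0$ is no larger than the sample drawn by the algorithm of [1].

We write $X\lesssim Y$, or $Y\gtrsim X$, if $X\le(d/\epsilon)^aY$ for an absolute constant $a$. Proofs appear in the appendix.

## 3 Protocols and analysis

In the *maximum-gain dynamics*, a player with the largest available gain moves to a best response, as long as that gain exceeds $\epsilon$. A step takes one round, in which every player broadcasts the set served by one of her best responses.

**Lemma 1.** *From any initial profile and for any $N$, the maximum-gain dynamics stops after fewer than $4/\epsilon+1$ steps.*

To save rounds, the players can begin by publishing coarse versions of their classes.

**Lemma 2.** *For $\rho\in(0,1]$, there is $\mathcal H_i'\subseteq\mathcal H_i$ of size at most $e(d+1)(4e/\rho)^d$ such that every $h\in\mathcal H_i$ has some $h'\in\mathcal H_i'$ with $|A(h)\triangle A(h')|\le\rho m$.*

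> **Algorithm 1: Disclose, then respond**
> 1. Each player broadcasts the sets served by $\mathcal H_i'$, with $\rho=1/Q$.
> 2. All players compute the same maximizer of $\Phi$ over $\prod_i\mathcal H_i'$.
> 3. They run the maximum-gain dynamics from it for at most $r-1$ steps.

**Theorem 1.** *If $r\le1/\epsilon$, then $\mathrm{CC}\lesssim(4eQ)^d$. If $r\ge4/\epsilon+2$, then $\mathrm{CC}\lesssim1$. Both protocols are deterministic.*

## 4 A lower bound with two active players

**Theorem 2.** *For all $N\ge2$, $\ \mathrm{CC}\gtrsim(432\,r\epsilon)^{-d}$.*

The proof has two parts. The end of a hidden path cannot be found in few rounds, and there is a game of small pseudo-dimension in which every $\epsilon$-PNE reveals it.

### 4.1 Hidden paths

Let $U$ be a finite set of *names*, and let $v_0,\dots,v_L$ be independent uniform names. For $\ell\in[L]$, *table* $\ell$ has $n$ entries. Each entry is a pair consisting of an *in-name* and an *out-name*. A uniformly random position holds the *true* entry $(v_{\ell-1},v_\ell)$. The other entries are *false*, and are independent and uniform.

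The tables are divided among parties so that nobody holds two consecutive ones. The name $v_0$ is public. We say that *link* $\ell\in\{0,\dots,L\}$ carries $v_\ell$ and joins tables $\ell$ and $\ell+1$, when these exist.

**Lemma 3.** *Let $|U|\ge5$. Suppose a protocol with fewer than $L$ rounds announces $v_L$ with probability at least $1/2$. Suppose it has at most $M$ transcripts for each value of $v_0$ and the shared randomness. Then*
$$\ln M\ge \frac{n}{100L^4}-\ln(4L).$$

### 4.2 From tables to games

Both of our constructions choose parameters satisfying

$$\epsilon\le\rho\le\tfrac12,\quad r+2\le L\lesssim1,\quad 8k/\epsilon^2\le m\le m_0,\quad |U|\ge2^k,\quad\log|U|\lesssim1,\tag{1}$$

and use tables of size

$$n=\left\lfloor\frac{\rho^{2-d}}{100m^3L}\right\rfloor.\tag{2}$$

In an *encoding*, every player builds a family of subsets of $[m]$ from her own tables, $v_0$ and shared randomness. Strategies may be labeled by entries, and differently labeled strategies are regarded as different. The encoding is *sound* if, with probability at least $0.9$:

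- every family has VC dimension at most $d$; and
- in every $\epsilon$-PNE, the holder of table $L$ plays a strategy labeled by its true entry.

**Lemma 4.** *Assume (1) and (2). If $n=0$ or a sound encoding exists, then $\mathrm{CC}\gtrsim\rho^{-d}$.*

We therefore assume $n\ge1$ from now on. This implies

$$d\ge3,\qquad k\ge6,\qquad nL\le2^{k/2}/100.\tag{3}$$

Call the tables *generic* if $v_0,\dots,v_L$ and all names in false entries are distinct. By (3), this has probability at least $0.99$.

The next lemma explains why sparser strategies allow larger tables.

**Lemma 5.** *Let a random family on at most $m$ points be the union of $n'$ independent subfamilies, each with at most two sets. Suppose each set contains any $d-2$ given points with probability at most $\rho^{d-2}$. Then the family shatters some $d-1$ points with probability at most $2m^3n'\rho^{d-2}$.*

Each construction has at most $2nL$ subfamilies over all players. By (2), these failure probabilities sum to at most $0.04$.

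### 4.3 The arena

The *arena* is a set of users $R=R_0\sqcup R_1$ whom only players 1 and 2 can serve. Some links, each joining a table of player 1 to a table of player 2, are declared *direct*. A direct link $\ell$ has a fixed *window* $W_\ell\subseteq R_{\ell\bmod2}$.

For every direct link $\ell$ and name $u$, shared randomness supplies a set $P_{\ell,u}\subseteq W_\ell$. It contains each point independently with probability $\rho$.

The *core* of an entry $(u,u')$ of table $\ell$ is a subset of $R$. It agrees with $P_{\ell-1,u}$ on $W_{\ell-1}$ if link $\ell-1$ is direct, and with $P_{\ell,u'}$ on $W_\ell$ if link $\ell$ is direct. Every other point is included with probability $\rho$, using fresh randomness. A *free* core uses fresh randomness everywhere.

Each strategy of players 1 and 2 has its own core. Within the arena, player 1 serves her core and player 2 serves the complement of hers. The two players thus benefit when their cores agree.

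**Lemma 6.** *Fix generic tables. There are constants $a_1,a_2$ such that the following holds with probability at least $0.99$. In every profile, the arena payoff of player $i\in\{1,2\}$ is within $\epsilon/2$ of $a_i$ plus a bonus. The bonus is $\rho(1-\rho)|W_\ell|/(2m)$ if the two cores belong to true entries joined by a direct link $\ell$, and is zero otherwise.*

We call payoffs *nominal* when these errors are ignored. Nominal and actual gains differ by at most $\epsilon$.

**Construction 1.** Suppose $\rho=216r\epsilon\le1/2$. Let $L\in\{r+2,r+3\}$ be even and let $U=\{0,1\}^k$. Let $b$ be the least integer with $m=(2L+1)b\ge8k/\epsilon^2$, and take $|R_0|=|R_1|=Lb$.

Player 1 holds the odd tables and player 2 the even ones, with one strategy per entry. Player 2 also has a *start* strategy, treated as the true entry of a table $0$ with out-name $v_0$. Links $0,\dots,L-1$ are direct, with $|W_\ell|=(\ell+1)b$. Link $\ell$ therefore has bonus $2(\ell+1)\gamma$, where

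$$\gamma=\frac{\rho(1-\rho)}{4(2L+1)}\ge\frac{\rho}{72r}=3\epsilon .$$

The start strategy also serves $\lceil\gamma m\rceil$ of the $b$ users outside the arena. Any further player has one strategy, which serves nobody.

## 5 Games with many players

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $N\ge2$ and $r\le c/(k\epsilon)$,*
$$\mathrm{CC}\gtrsim\left(\frac ck\cdot\frac{\min\{N,r\}}{r\epsilon}\right)^d .$$

Together with Theorem 1, this determines the exponent of the cost up to an additive constant.

**Corollary 1.** *Fix $d$, $\nu\ge0$ and $0\le\beta<1$. Let $N=1+\lceil\epsilon^{-\nu}\rceil$ and $r=\lceil\epsilon^{-\beta}\rceil$. For all sufficiently small $\epsilon$,*
$$\frac{\log\mathrm{CC}}{\log(1/\epsilon)}=d\cdot\min\{1,\,1-\beta+\nu\}\pm O(1),$$
*where the $O(1)$ term is bounded by an absolute constant.*

In Construction 1 the potential rises by about $r\epsilon$ along the path. Two sets carry the whole rise, so their density must be about $r\epsilon$. To use sparser sets, we cut the path into blocks and hand the rise of each block to new players, called *keepers*.

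Two sparse players can hardly benefit each other, since they rarely compete in the first place. We therefore connect them through *helpers*, who vacate users on request. The helpers' classes are public, so they might also support false entries and create easy equilibria. We prevent this with a two-stage request. A player first *probes*, and it becomes worthwhile for her to *lock* only when her predecessor on the path is present too.

### 5.1 The construction

**Parameters.** Let $K=304\cdot8^{200}$ and assume $N\ge2Kk$. Set

$$B=\min\{r,\lfloor N/(2Kk)\rfloor\},\quad s=\lceil r/B\rceil,\quad\sigma=\max\{k,s\},\quad p=KB .$$

Let $q$ be the largest multiple of $p$ that is at most $1/(3000\sigma\epsilon)$. Appendix C shows that it is positive. Take $\rho=1/q$ and $U=[q]^k$.

Let $b$ be the least multiple of $5s(q-1)$ with $qb\ge8/\epsilon^2$, and let $\Lambda=kb$. We measure payoffs in *units* of $\Lambda/m$, the income from $\Lambda$ unshared users.

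**Tables.** There are $B$ consecutive blocks of tables, and $L=B(2s+101)$. A block begins with tables at *positions* $0,\dots,2s$. Player 2 holds the even positions and player 1 the odd ones. The block ends with $100$ more tables, each held by a different keeper.

For $j\in[2s]$, the link between positions $j-1$ and $j$ is direct, with a bonus of

$$w_j=j/s+9\cdot\mathbb 1_{j\ge2}+\mathbb 1_{j=2s}\le12$$

units. Its window thus has $2w_j\Lambda q^2/(q-1)$ users, and we take $|R_0|=|R_1|=48q\Lambda$. The remaining $101B+1$ links, including links $0$ and $L$, are called *relayed*.

**Cells and helpers.** A *cell* is a pair $(j,a)\in[k]\times[q]$. The cells of a name $u$ are $(1,u_1),\dots,(k,u_k)$. Each cell has five disjoint groups of users, and a group of weight $w$ has $2wb$ users.

| Group | Weight | Role | Vacated in state |
|---|---|---|---|
| 1 | 4 | out-lock | weak |
| 2 | 2 | probe | weak |
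| 3 | 10 | out-lock | strong |
| 4 | 4 | probe | strong |
| 5 | 9 | in-lock | strong |

Helper $(j,\alpha)\in[k]\times[p]$ owns the cells $(j,a)$ with $a\equiv\alpha\pmod p$. She also has $36b$ private users. Her strategies are:

- *Idle:* serve all groups of all her cells.
- *Weak at one cell:* as idle, but vacate groups 1 and 2 there, and serve her first $9b$ private users.
- *Strong at one cell:* as idle, but vacate groups 3, 4 and 5 there, and serve all her private users.

**Visitors.** Player 2 and the keepers are called *visitors*. A visitor has the following strategies:

- *Off*, which serves no cell.
- A *lock* for each entry of each of her tables $\ell$. If link $\ell-1$ is relayed, it serves the in-lock groups in the cells of the in-name. If link $\ell$ is relayed, it serves the out-lock groups in the cells of the out-name.
- A *probe* for each such entry, provided link $\ell-1$ is relayed. It serves the probe groups in the cells of the in-name.

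Player 2 uses the entry's core for a lock, and free cores for her other strategies.

Each keeper has a *toll*, a separate set of $0.4\Lambda$ users. It is served by her locks, and by all of player 2's probes and locks in the same block.

The *baseline* of a visitor's strategy is half the number of cell users it serves, plus the number of toll users it serves. This is at most $54\Lambda$. Each visitor has $70\Lambda$ private users, and each of her strategies serves an initial segment of them. The segment is chosen so that its length plus the baseline is $70\Lambda$ for off, $69\Lambda$ for a probe, and $65\Lambda$ for a lock.

**Other players.** Player 1 has one strategy per entry and serves only its core. A *starter* has a single strategy, which serves the out-lock groups in the cells of $v_0$. Any further players serve nobody.

### 5.2 Equilibria

Each cell of an in-name or out-name at which a visitor's strategy serves users is a *slot* of that strategy. The *excess* of a slot is her income from its groups, counted in multiples of $b$ users, minus their total weight. Relative to off, her nominal payoff in units is

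$$-\mathbb 1_{\text{probe}}-5\cdot\mathbb 1_{\text{lock}}+\text{arena bonus}-0.2\cdot\#\{\text{shared tolls}\}+\frac1k\sum_{\text{slots}}\text{excess}.\tag{4}$$

Every excess lies in $[-14,14]$. It is at most the weight of the slot's vacated groups. Equality holds if nobody besides her and the helper serves the slot's groups. In particular, the excess is at most $4$ for a probe slot, $9$ for an in-lock slot, and $10$ for an out-lock slot.

In a list of names, call an occurrence of a cell *isolated* if its helper owns no other cell occurrence in the list.

**Lemma 7.** *With probability at least $0.99$, both of the following hold.*

1. *In the list of names $v_\ell$ carried by relayed links, each name has at most $k/100$ non-isolated cells.*
2. *Add to this list the names of any nonempty set of at most $101B$ false entries. Then some added entry has at most $k/100$ non-isolated cells among its $2k$ cells.*

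**Lemma 8.** *Suppose the tables are generic and the conclusions of Lemmas 6 and 7 hold. Then in every $\epsilon$-PNE, the last keeper of every block locks her true entry.*

## 6 Discussion

The $1/\epsilon$ in the convergence bound of [1] is a property of the game, and not only of better-response dynamics. When $d$ is much larger than $\log(1/\epsilon)$, no protocol of polynomial cost improves on it by more than a constant factor. The lower bounds also apply to the population game: take the distribution to be uniform on our users and make it public.

Our hard classes are random and have long descriptions. This is unavoidable, since a class with a short description can be published in one round. In particular, we prove no lower bound for linear regression. Our results also concern pure equilibria only.

For growing $N$, the bases in Theorems 1 and 3 differ by a factor $O(d\log(1/\epsilon))$. Theorem 3 also stops short of $1/\epsilon$ rounds by the same factor. We leave both gaps open.

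## A Omitted proofs from Section 3

**Proof of Lemma 1.** Consider a run $\boldsymbol h^0,\dots,\boldsymbol h^T$ with $T\ge2$. Let $\Delta_t=\Phi(\boldsymbol h^T)-\Phi(\boldsymbol h^t)$. Then $g_t=\Delta_t-\Delta_{t+1}>\epsilon$ is the largest gain available at $\boldsymbol h^t$.

Fix $t<T$. Let $\lambda_j$ be the number of players serving $j$ at time $t$. Let $\kappa_j$ count the players who serve $j$ at time $T$ but not at time $t$. At most $T$ players ever move. Summing over them,

$$\frac1m\sum_j\frac{\kappa_j}{\lambda_j+1}\le\sum_{i\text{ moves}}\pi_i(h_i^T,\boldsymbol h^t_{-i})\le1+Tg_t .$$

For integers $\lambda,\kappa\ge0$ we have

$$\sum_{a=\lambda+1}^{\lambda+\kappa}\frac1a\le\ln\frac{\lambda+\kappa+1/2}{\lambda+1/2}\le\ln\Big(1+\frac{2\kappa}{\lambda+1}\Big).$$

Jensen's inequality now gives $e^{\Delta_t}\le3+2Tg_t$. Hence, whenever $e^{\Delta_t}\ge7$,

$$e^{-\Delta_{t+1}}-e^{-\Delta_t}\ge g_te^{-\Delta_t}\ge\frac2{7T}.$$

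Let $t^*=\lceil T/2\rceil$. If $e^{\Delta_{t^*}}\ge7$, the last inequality holds for all $t<t^*$. Summing gives $e^{-\Delta_{t^*}}>1/7$, a contradiction. Thus $\lfloor T/2\rfloor\epsilon\le\Delta_{t^*}<\ln7<2$, and $T<4/\epsilon+1$. ∎

**Proof of Lemma 2.** Associate with $h$ the $2m$ bits $\mathbb 1_{h(x_j)\ge y_j-t_j}$ and $\mathbb 1_{h(x_j)>y_j+t_j}$. The two bits of user $j$ determine whether he is served. These vectors have VC dimension at most $d$. Indeed, a shattering involves finitely many functions, so each weak inequality can be made strict by slightly lowering its threshold.

Haussler's theorem [14] states that a set of binary vectors of VC dimension at most $d$, with pairwise normalized Hamming distances at least $\delta$, has at most $e(d+1)(2e/\delta)^d$ elements. Take a maximal such subset with $\delta=\rho/2$. ∎

**Proof of Theorem 1.** For $r\le1/\epsilon$ we have $\rho=1/Q\le1$, and Algorithm 1 costs $O(md(4eQ)^d+rm)$ bits. Changing one served set on at most $\rho m$ users changes its owner's payoff, and hence $\Phi$, by at most $\rho$. The profile of step 2 is therefore a $\rho$-PNE, and its potential is at least $\max\Phi-N\rho$.

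If $r\le N$, then $\rho=\epsilon$ and we are done. Otherwise $N\rho=r\epsilon$. Step 3 then either stops at an $\epsilon$-PNE or brings the potential within $\epsilon$ of its maximum, which also gives an $\epsilon$-PNE.

For $r\ge4/\epsilon+2$, announce an arbitrary profile in the first round and apply Lemma 1. The cost is $O(m/\epsilon)$. ∎

## B Omitted proofs from Section 4

**Proof of Lemma 3.** Fix $v_0$ and the shared randomness so that the success probability is at least $1/2$. We may assume that there are at most $L$ parties.

*Step 1 – The real process.* Given $v=(v_0,\dots,v_L)$, the inputs of the parties are independent. Let $\mu_i^v$ be the law of party $i$'s input. The inputs consistent with a partial transcript $\tau$ form a product $\prod_i\mathcal X_i(\tau)$. Given $v$ and $\tau$, the next messages are therefore independent, and party $i$'s message is generated by an input drawn from $\mu_i^v(\cdot\mid\mathcal X_i(\tau))$.

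*Step 2 – An ideal process.* For round $t\ge1$, call table $\ell$ *early* if $\ell\le t$ and *late* otherwise. Let $E$ be the tuple of true entries in party $i$'s late tables. She holds no two consecutive tables, so

$$E\text{ is uniform and independent of }(v_0,\dots,v_{t-1},\text{ her early true entries}).\tag{5}$$

Let $\mu_i^{v,t}$ be the average of $\mu_i^v$ over $E$. Under this law, all entries of her late tables are independent and uniform. The law depends only on her early true entries.

The *ideal process* draws $v$ and generates round $t$ as in Step 1, with $\mu_i^{v,t}$ in place of $\mu_i^v$. If $\mathcal X_i(\tau)$ has measure zero, it uses a fixed element of that set. By induction, the first $t$ ideal rounds are a function of $v_0,\dots,v_t$ and independent coins. The ideal transcript is thus independent of $v_L$, and announces it with probability at most $1/5$.

*Step 3 – Coupling.* Let $D_{i,t}(v,\tau)$ be the total variation distance between the real and ideal laws of party $i$'s message in round $t$. Where the real law is undefined, choose it arbitrarily. Put $\eta=1/(10L^2M)$, and call $(v,\tau)$ *light* for $(i,t)$ if $\mu_i^{v,t}(\mathcal X_i(\tau))<\eta$.

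Run both processes with the same $v$, coupling each message optimally while the transcripts agree. The probability that both reach a given $(v,\tau)$ is at most its probability in either process. Hence they separate with probability at most

$$\sum_{i,t}\Big(\Pr_{\rm real}[\text{light}]+\mathbb E_{\rm ideal}\big[D_{i,t}\mathbb 1_{\text{not light}}\big]\Big).\tag{6}$$

Lightness of $(v,\tau)$ depends on $v$ only through party $i$'s early true entries. By (5),

$$\Pr_{\rm real}[\text{light}]\le\sum_\tau\mathbb E_v\big[\mu_i^v(\mathcal X_i(\tau))\mathbb 1_{\rm light}\big]=\sum_\tau\mathbb E_v\big[\mu_i^{v,t}(\mathcal X_i(\tau))\mathbb 1_{\rm light}\big]\le M\eta .$$

*Step 4 – A random entry remains almost uniform.* In the ideal process, condition on the transcript $\tau$ of the first $t-1$ rounds and on party $i$'s early true entries. Suppose they are not light. By (5), $E$ still has the uniform law, which we denote by $u$. Write $\mu=\mu_i^{v,t}$ and $\mathcal X=\mathcal X_i(\tau)$.

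Draw an input from $\mu(\cdot\mid\mathcal X)$ and let $\xi$ be the resulting message. Form $E'$ by choosing a uniformly random entry from each late table. Conditioning $\mu$ on $E'=e$ gives exactly $\mu_i^v$ with $E=e$. So the real message law is that of $\xi$ given $E'=e$, and the ideal law is that of $\xi$.

Let $\mathcal X_\xi\subseteq\mathcal X$ be the inputs producing $\xi$. The law $\mu(\cdot\mid\mathcal X_\xi)$ has relative entropy $\ln(1/\mu(\mathcal X_\xi))$ from $\mu$. Given one position in each late table, the $n$ simultaneous cyclic shifts of these positions partition the late entries. Relative entropy from a product measure is superadditive over such a partition. Averaging over positions and using convexity,

$$\mathrm{KL}\big(\mathrm{law}(E'\mid\xi)\,\big\|\,u\big)\le\frac1n\ln\frac1{\mu(\mathcal X_\xi)} .$$

There are at most $M$ messages, and $\mu(\mathcal X)\ge\eta$. The right side therefore has expectation at most $\ln(M/\eta)/n$. By Pinsker's inequality, the law of $(E',\xi)$ is within

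$$\zeta=\sqrt{\ln(M/\eta)/(2n)}$$

of $u\otimes\mathrm{law}(\xi)$ in total variation. Replacing the marginal of $E'$ by $u$ costs at most another $\zeta$. Thus the conditional expectation of $D_{i,t}$ is at most $2\zeta$.

Altogether, (6) is at most $1/10+2L^2\zeta$, so $1/2\le1/5+1/10+2L^2\zeta$. This gives $\ln(10L^2M^2)\ge n/(50L^4)$, which implies the lemma. ∎

**Proof of Lemma 4.** If $n=0$, then $\rho^{-d}\le100m^3L/\epsilon^2\lesssim1$.

Otherwise, the table holders build their families and run a protocol of cost $\mathrm{CC}$. A player whose family has VC dimension above $d$ substitutes a single strategy, so the cost bound always applies. Messages of players without tables can be computed by everyone. In round $r+1<L$, the holder of table $L$ announces the out-name in the label of her output.

This is $v_L$ with probability at least $0.9\cdot2/3>1/2$. There are at most $2^{L\cdot\mathrm{CC}}|U|$ transcripts. Lemma 3, (1) and $\mathrm{CC}\ge1$ give $\mathrm{CC}\gtrsim n\gtrsim\rho^{-d}$. ∎

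**Proof of Lemma 5.** We may assume that $d-1\le m$ and that the claimed bound is at most $1$. Fix a set $Y$ of $d-1$ points. A given subfamily has a set containing $d-2$ points of $Y$ with probability at most $2m\rho^{d-2}$. Shattering $Y$ requires at least $j=\lceil(d-1)/2\rceil$ such subfamilies. By independence and a union bound, the failure probability is at most

$$m^{d-1}(2mn'\rho^{d-2})^j\le(2m^3n'\rho^{d-2})^j\le2m^3n'\rho^{d-2}.\qquad∎$$

**Proof of Lemma 6.** With cores $C_1,C_2$, the arena incomes of the two players are

$$\tfrac12|C_1|+\tfrac12|C_1\cap C_2|\qquad\text{and}\qquad|R|-|C_2|-\tfrac12|C_1|+\tfrac12|C_1\cap C_2| .$$

For generic tables the cores are independent, unless they belong to true entries joined by a direct link $\ell$. In that case they agree on $W_\ell$ and are independent elsewhere, which increases $\mathbb E|C_1\cap C_2|$ by $\rho(1-\rho)|W_\ell|$. The expected payoffs are therefore as stated.

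Each income is a sum of at most $m$ independent variables in $[0,1]$. By Hoeffding's inequality, a payoff deviates by more than $\epsilon/2$ with probability at most $2e^{-m\epsilon^2/2}\le2e^{-4k}$. In both constructions, players 1 and 2 have at most $3nL$ strategies each. A union bound and (3) finish the proof. ∎

**Proof of Theorem 2.** If $432r\epsilon>1$, the claim is trivial. Otherwise Construction 1 satisfies (1), and by Lemma 4 it suffices to prove soundness.

For generic tables, the cores of each player are independent. By Lemma 5, except with probability $0.04$, neither player shatters $d-1$ arena users. Taking complements does not affect shattering. A shattered set has at most one user outside the arena, because only one strategy serves such users. Both VC dimensions are thus at most $d$.

Assume also the conclusion of Lemma 6. Then an $\epsilon$-PNE admits no nominal gain above $2\epsilon$. The start strategy earns an extra $\gamma'\in[\gamma,\gamma+\epsilon)$ outside the arena. A false entry earns no bonus, so player 2 would gain at least $\gamma\ge3\epsilon$ by leaving it for the start strategy. She therefore plays the true entry of some even table $\ell\ge0$.

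Suppose $\ell<L$. The true entry of table $\ell+1$ beats every other strategy of player 1 by at least $2\gamma$, so player 1 plays it. By moving to the true entry of table $\ell+2$, player 2 then gains at least $2\gamma-\gamma'>2\epsilon$. This is a contradiction, so $\ell=L$.

The total failure probability is at most $0.06$. ∎

## C Omitted proofs from Section 5

**Parameters.** Suppose $N\ge2Kk$ and $r\le c/(k\epsilon)$, with $c=1/(48000K^2)$. The construction uses $kp+100B+3\le2KkB\le N$ players, and $r+2\le L\le105r$.

Since $B\ge\min\{N,r\}/(4Kk)$ and $\epsilon Q\le1$, we have $\sigma\le8Kk/(\epsilon Q)$. Consequently,

$$\frac1{3000\sigma\epsilon}\ge\frac Q{24000Kk}\ge\frac{KcQ}k\ge Kr\epsilon Q\ge p .$$

Thus $q\ge p$. Rounding down to a multiple of $p$ loses at most a factor of $2$, so

$$q\ge cQ/k.\tag{7}$$

The arena has $96q\Lambda$ users and the cells have $58q\Lambda$. The helpers have at most $36q\Lambda$ private users. Tolls and visitors' private users number at most $71q\Lambda$. Hence $q\Lambda\le m\le300q\Lambda$. Moreover,

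$$8k/\epsilon^2\le q\Lambda\le8k/\epsilon^2+5ksq^2\le9k/\epsilon^2,$$

so (1) holds. Finally, a payoff of $\epsilon$ equals $\epsilon m/\Lambda\le1/(10\sigma)$ units. Under the conclusion of Lemma 6, therefore,

$$\text{an }\epsilon\text{-PNE admits no nominal gain above }1/(5\sigma)\text{ units}.\tag{8}$$

**Proof of Lemma 7.** The helpers of the $k$ cells of a uniform name are independent, each uniform among $p$ possibilities. Every list under consideration has at most $304B$ names. Given the other names, a cell meets an already used helper with probability at most $\theta=304/K=8^{-200}$.

Part 1 therefore fails with probability at most $(L+1)2^k\theta^{k/100}\le(L+1)2^{-k}$.

For part 2, fix $t$ false entries and reveal their $2tk$ cells one at a time, after the true names. Suppose each entry has more than $k/100$ non-isolated cells. At least half of all these cells meet a previously used helper when revealed, which makes at least $tk/200$ such cells. This has probability at most $2^{2tk}\theta^{tk/200}=2^{-tk}$. There are at most $(nL)^t$ choices of entries. By (3),

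$$(L+1)2^{-k}+\sum_{t\ge1}(nL2^{-k})^t<0.01.\qquad∎$$

**Proof of Lemma 8.** Fix an $\epsilon$-PNE. Consider a helper such that other players serve only one of her cells, with at most one player in each role. Relative to idle, and in multiples of $1/k$ units, the weak state pays $-3$ and the strong state pays $-10$. To these we add the weights of the vacated groups that another player serves.

| Roles present | Weak | Strong | Best response |
|---|---|---|---|
| probe only | $-1$ | $-6$ | idle |
| in-lock only | $-3$ | $-1$ | idle |
| out-lock only | $1$ | $0$ | weak |
| out-lock and probe | $3$ | $4$ | strong |

Vacating any other cell pays at most $-3$. In each row the best response wins by at least $1/k$ units, so by (8) she plays it. We now apply (4) and (8) in five steps.

*Step 1 – No visitor plays a false entry.* Otherwise, apply Lemma 7(2) to the false entries played by visitors, and consider the entry it provides. At each isolated slot of that strategy, the helper sees only this player, in a single role. The excess is then $0$ for a probe or in-lock slot and $4$ for an out-lock slot. A false entry has no arena bonus. Her payoff is thus at most $-1+0.14$ for a probe, and at most $-5+4+0.14$ for a lock. She would switch to off.

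Call a table *locked* if its holder is a visitor who locks its true entry. Regard table $0$ as locked by the starter. For a relayed link $\ell$, call the cells of $v_\ell$ that are isolated in Lemma 7(1) *clean*. By Step 1, the helper of a clean cell can see only the out-lock of table $\ell$ and the probe or in-lock of table $\ell+1$.

Two bounds follow, and they also hold after a unilateral deviation to a true entry. The non-clean slots of a true name contribute at least $-0.14$ to (4). Clean out-lock slots have nonnegative excess.

*Step 2 – Nobody probes.* Suppose the true entry of table $\ell+1$ is probed. If table $\ell$ is not locked, the helpers of the clean cells of $v_\ell$ are idle. The probe then pays at most $-1+0.04$, which is worse than off.

If table $\ell$ is locked, these helpers are strong. Switching from probe to lock has the following effects:

- The fixed cost rises by $4$.
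- The probe slots, worth at most $4$, are lost.
- The in-lock slots earn at least $9\cdot0.99-0.14$.
- The out-lock slots earn at least $-0.14$.
- At most one more toll is shared, and no arena bonus is lost.

The gain is at least $0.43$, a contradiction.

*Step 3 – Locks spread through keepers.* Let $\ell<L$ be a relayed link. Suppose table $\ell$ is locked and the holder of table $\ell+1$ is off. The helpers of the clean cells of $v_\ell$ are then weak. Before tolls, probing the true entry of table $\ell+1$ would pay at least

$$-1+2\cdot0.99-0.14=0.84.\tag{9}$$

A keeper's probe serves no toll. Hence, by Steps 1 and 2, a keeper's table is locked whenever the preceding table is.

*Step 4 – Player 2 is off.* Otherwise she locks the true entry at an even position $j$ of some block.

Suppose $j<2s$. The true entry at position $j+1$ beats every other strategy of player 1 by at least $1/s$, so player 1 plays it. If player 2 moves to the true entry at position $j+2$, her tolls are unchanged. She gains at least

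$$w_{j+2}-w_{j+1}-9\cdot\mathbb 1_{j=0}-0.14\cdot\mathbb 1_{j+2=2s}\ge1/s,$$

contradicting (8).

Suppose $j=2s$. By Step 3, all $100$ keepers of the block lock. Her payoff is then at most $-5+12-20+10=-3$, and she would switch to off.

*Step 5 – The last table of every block is locked.* We use induction on the blocks. The table preceding the current block is locked, and player 2 is off. By (9), probing the true entry at position $0$ would be profitable for her unless it shared a toll. So some keeper of the block locks. By Step 3, so do all later keepers of the block. ∎

**Proof of Theorem 3.** If $N<2Kk$, then $cQ/k\le2Kc/(r\epsilon)\le1/(432r\epsilon)$, and Theorem 2 applies. Otherwise we use the construction of Section 5.1. Given Lemma 8, it remains to bound the VC dimensions.

A player's private users are served in initial segments, so a set that she shatters contains at most one of them. Any two users in a helper's cells are either served by the same strategies of hers or never vacated together. Helpers therefore have VC dimension at most $2\le d$. Player 1 is handled by Lemma 5, as in Theorem 2.

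Now consider a visitor. Any two toll users are either served by the same strategies of hers or never served together. So a shattered set contains at most one toll user. It suffices to show that she shatters no $d-1$ users from the cells and the arena.

Users with the same cell and role are served by the same strategies, so keep one representative for each cell and role. For player 2, replace the arena part of each strategy by its core. Neither change affects the largest size of a shattered set.

For any generic tables, her cores are independent random sets of density $\rho$. The probability that the tables are generic and she shatters $d-1$ such users is therefore at most the probability of shattering in a simpler model. In that model, her cores are drawn independently of each other and of the tables.

Her entries are independent and uniform, because she holds no two consecutive tables. Her strategies thus split into independent subfamilies: one per entry, containing its lock and possibly its probe, and one for off. For a given strategy, serving distinct representatives is either impossible or prescribes distinct coordinates of its names. Each strategy therefore contains any $d-2$ given users with probability at most $q^{-(d-2)}$, and Lemma 5 applies.

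Genericity and Lemmas 5, 6 and 7 fail with total probability at most $0.07$, so the encoding is sound. Lemma 4 and (7) give $\mathrm{CC}\gtrsim q^d\ge(cQ/k)^d$. ∎

**Proof of Corollary 1.** Here $Q=\Theta(\epsilon^{-\min\{1,1-\beta+\nu\}})$. For fixed $d$, both $(4e)^d$ and $(k/c)^d$ are $\epsilon^{-o(1)}$. Since $\beta<1$, we have $r\le c/(k\epsilon)$ for small $\epsilon$. Apply Theorems 1 and 3. ∎
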